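\documentclass[onecolumn]{article}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{parskip}
\usepackage{hyperref}

\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\re}{Re}
\newcommand{\rea}{\mathbb{R}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\SU}{S_{\mathcal{U}}}
\newcommand{\zero}{\mathbf{0}}

\begin{document}

\title{Regulation of physical systems via a plant-independent saturated controller with partial state measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies set-point regulation under input saturation for input-affine cyclo-passive systems whose passive output is the derivative of a measured signal. We construct one controller for the whole class. It uses the measured error and the actuator limits, and it needs no model, no equilibrium input, and no tuning. Suppose that the storage function, plus a penalty determined by the limits, is proper and has a strict local minimum at the target, as it must for any saturated energy shaping through the measured signal to work globally. We prove that the state then converges to the target from every initial condition if and only if the plant has no other \emph{stalled motion}. This is a bounded lossless motion with constant input and constant error, in which each input that faces a nonzero error opposes it at full strength. If, in addition, the equilibrium input is strictly within the limits, the usual Hessian condition holds, and the linearization is stabilizable and detectable, then the single adaptive gain of the controller stays bounded, and convergence is exponential for large initial gains. We apply the results to underactuated mechanical systems and to a nonlinear circuit.
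\end{abstract}

\textbf{Keywords.} Passivity-based control, input saturation, integral action, negative imaginary systems, adaptive gain.

\section{Introduction}\label{sec:1}

In many physical systems, the supplied power is the product of the input and the rate of change of a quantity $\gamma$ that is easy to measure, such as a position or a charge. Passivity-based control (PBC) regulates these systems by attaching a virtual spring and a virtual damper to $\gamma$. Their energy balance is also known as the counterclockwise or nonlinear negative imaginary property \cite{ANG,GHA}.

Borja, Chan-Zheng, and Scherpen \cite{BCS} showed that both elements can be realized with bounded inputs and without measuring $\dot\gamma$. Their main result, \cite[Proposition 3]{BCS}, gives local asymptotic stability under a Hessian condition and a detectability condition, provided that the gains are matched to the plant and the equilibrium input is known exactly. It becomes global when the conditions can be checked globally for the particular shaped energy. Any error in the equilibrium input produces an offset, and the integrator added in \cite[Proposition 6]{BCS} to remove it is justified only by linearization, for mechanical systems. Adding an integrator is delicate because it can pump energy into the plant. Indeed, even without saturation, there are manipulators that no classical PID controller with scalar gains regulates globally \cite{ZZG}.

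Here we construct a saturated controller that has integral action and is nevertheless passive. It differs from the closest results known to us as follows:
\begin{itemize}
\item[(i)] The energy-shaping designs in \cite{BCS,LOR,OLKP,SHI} require a known equilibrium input. Ours identifies this input online.
\item[(ii)] The global saturated PID-type regulators in \cite{GOR,ZAV} are designed for fully actuated mechanical systems, with gains subject to plant-dependent inequalities. We allow underactuation and any physical domain, and convergence requires no condition on the gains.
\item[(iii)] Low-gain integral control \cite{FLR,WN} assumes a stable plant. Projected integral control \cite{VLPW} assumes incremental passivity and measures the passive output. We make none of these assumptions.
\end{itemize}

The contributions are the following:
\begin{itemize}
\item[\textbf{C1}] We give one controller for all plants with the energy balance considered in \cite{BCS}. When a penalized storage function $\SU$ is proper, we obtain a necessary and sufficient condition for this controller to regulate $\gamma$ globally. When $\SU$ also has a strict local minimum at the target, we do the same for the full state. No Hessian condition is involved (Proposition~\ref{pro:main}, the main result).
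\item[\textbf{C2}] We show that the hypotheses on $\SU$ are needed by every saturated energy shaping through $\gamma$. If the equilibrium input is strictly within the limits, the local form of our condition is needed by every stabilizing error feedback with integral action (Proposition~\ref{pro:nec}).
\item[\textbf{C3}] For such an equilibrium input, under the Hessian condition of \cite{BCS} and with a stabilizable and detectable linearization, we prove that the adaptive gain is bounded along convergent solutions. For large gains we also obtain Lyapunov stability and exponential rates (Proposition~\ref{pro:gain}).
\item[\textbf{C4}] We reduce the hypotheses to simple tests for classes of mechanical systems and of systems with convex energy (Propositions~\ref{pro:mec} and~\ref{pro:convex}).
\end{itemize}

The building blocks of the controller are known. They are the filtered derivative \cite{OLKP,BCS}, nested saturations \cite{TEEL}, an integrator realized as a lag around a saturation \cite{AH}, and a gain driven by a squared error \cite{WB}. The storage function is modeled on exact penalties and augmented Lagrangians \cite{BER}, and one of its terms acts as an energy tank \cite{FSF}. What is new is a coupling in which the growth of the gain pays for the energy injected by the integrator, together with its analysis.

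Section~\ref{sec:2} states the problem. Sections~\ref{sec:3} and~\ref{sec:4} contain the design and the main proofs. Sections~\ref{sec:5} and~\ref{sec:6} treat particular cases and examples, and Section~\ref{sec:7} concludes.

\textbf{Caveat:} arguments of functions are often dropped. Saturated signals are locally Lipschitz in time, and relations involving their derivatives hold almost everywhere.

\textbf{Notation:} $\lVert\cdot\rVert$ is the Euclidean norm, and a subscript $i$ selects a component. The columns of $\nabla\gamma\in\rea^{n\times m}$ are the gradients of the $\gamma_i$. A subscript $*$ indicates evaluation at the target $x_*$, and $\tilde x:=x-x_*$. A function is \emph{proper} if its sublevel sets are compact.

\section{Preliminaries and problem setting}\label{sec:2}

The plant is
\begin{equation}
\dot x=f(x)+g(x)u,\qquad x\in\X,\qquad u\in\U:=\prod_{i=1}^m[a_i,b_i],\label{sys}
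\end{equation}
where $\X\subseteq\rea^n$ is open, $f$ and $g$ are $C^1$, $g$ has rank $m$, and $a_i<b_i$. We write $\sat$ for the componentwise projection onto $\U$, $\Delta$ for the diameter of $\U$, and $\mu:=1+\Delta^2$.

The target is an assignable equilibrium, so $f_*+g_*u_*=\zero$ for a unique $u_*$. With $g_*^+:=(g_*^\top g_*)^{-1}g_*^\top$, we have near $x_*$, uniformly in $u\in\U$,
\begin{equation}
g_*^+\dot x=u-u_*+O(\lVert\tilde x\rVert).\label{avg}
\end{equation}
Averaging \eqref{avg} in time shows that no admissible input achieves $x(t)\to x_*$ unless $u_*\in\U$. We therefore assume $u_*\in\U$ throughout.

\begin{assumption}\label{ass1}
There are $C^2$ maps $S:\X\to\rea$ and $\gamma:\X\to\rea^m$ such that
\[
d(x,u):=[\nabla\gamma(x)u-\nabla S(x)]^\top[f(x)+g(x)u]\geq0\qquad\text{for all }x\in\X,\ u\in\rea^m .
\]
\end{assumption}
Thus $\dot S=u^\top\dot\gamma-d$, and $d$ is the dissipated power. This is the setting of \cite{BCS}, where the passive output is $y=\dot\gamma$, $d=\lVert\ell+wu\rVert^2$, and $\kappa=-u_*$. The only measurement is the error $e:=\gamma(x)-\gamma_*$.

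For later comparison, let $C:=(\nabla\gamma)_*^\top$ and $P:=(\nabla^2(S-u_*^\top\gamma))_*$. Assumption~2 of \cite{BCS} requires that
\begin{equation}
(\nabla S)_*=C^\top u_*,\qquad P+k_0C^\top C>0\quad\text{for some }k_0>0.\label{hess}
\end{equation}
The controller in \cite[Proposition 3]{BCS} has a state $\xi\in\rea^m$ and reads
\begin{equation}
u_i=u_{*i}-\alpha_i\tanh\big(\beta_i(e_i+\xi_i)\big),\qquad\dot\xi=R_c(u-u_*-K_c\xi),\label{old}
\end{equation}
where $\alpha_i\beta_i$ and $K_c$ must be large enough for the given plant.

\textbf{Problem formulation.} Find a dynamic feedback from $e$ to $u$ such that:
\begin{itemize}
\item $u(t)\in\U$ at all times;
\item its equations depend on $\U$ only, and not on $f$, $g$, $S$, or $u_*$;
\item $x(t)\to x_*$ from every initial condition, under conditions on the plant that are as weak as possible.
\end{itemize}

Two objects describe the solution. The first is the \emph{penalized storage function}
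\[
\SU(x):=S(x)+\sigma(e),\qquad\sigma(e):=\max_{\nu\in\U}(-\nu^\top e).
\]
The function $\sigma$ is convex and subadditive. It is the potential of the strongest spring that the actuators can imitate. If $\U$ contains the ball of radius $\varrho$ about $\nu$, then
\begin{equation}
\sigma(e)\geq-\nu^\top e+\varrho\lVert e\rVert.\label{ball}
\end{equation}
The second object is a type of open-loop trajectory.

\begin{definition}
A \emph{stalled motion} is a solution $\bar x:\rea\to\X$ of \eqref{sys} with a constant input $\bar u\in\U$ such that $\bar x$ stays in a compact subset of $\X$, $d(\bar x,\bar u)\equiv0$, the error equals a constant $\bar e$, and
\begin{equation}
\bar e_i>0\implies\bar u_i=a_i,\qquad\bar e_i<0\implies\bar u_i=b_i.\label{stall}
\end{equation}
We call $\bar e$ its \emph{offset}. The stalled motion $\bar x\equiv x_*$ is called \emph{trivial}.
\end{definition}
Condition \eqref{stall} is equivalent to $\sigma(\bar e)=-\bar u^\top\bar e$. Both $S$ and $\SU$ are constant along a stalled motion.

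\begin{remark}\label{rem:near}
By averaging \eqref{avg}, a stalled motion that stays within a small distance $\varepsilon$ of $x_*$ has $\bar u=u_*+O(\varepsilon)$. Hence, if $u_*\in\inte\U$, all stalled motions close enough to $x_*$ have zero offset.
\end{remark}

\section{Control design}\label{sec:3}

The controller has the state $(x_c,\psi,\beta)\in\rea^m\times\U\times[1,\infty)$ and is given by
\begin{equation}
\boxed{\;\begin{aligned}
v&=\sat(\psi-\beta x_c), & \dot x_c&=e-x_c,\\
u&=\sat\big(v-2\beta(e-x_c)\big),\qquad & \dot\psi&=(v-\psi)/\beta,\\
&&\dot\beta&=\lVert v-\psi\rVert^2.
\end{aligned}\;}\label{ctrl}
\end{equation}
When neither saturation is active, $u=\psi-\beta x_c-2\beta\dot x_c$ and $\dot\psi=-x_c$, which is a PID law acting on the filtered error. The nesting lets the derivative term extract energy even when $v$ is saturated. Therefore, no part of the actuator range has to be reserved for damping.

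We abbreviate
\[
r:=e-x_c,\qquad\delta:=v-\psi,\qquad D:=(v-u)^\top r,\qquad\rho_i(s):=\min\{s-a_i,\,b_i-s\},
\]
and record four observations.
\begin{itemize}
\item[\textbf{O1}] The closed loop is locally Lipschitz, the set $\rea^m\times\U\times[1,\infty)$ is forward invariant, $u\in\U$, and $0\leq\dot\beta\leq\Delta^2$. If $x$ stays in a compact subset of $\X$, then the solution exists on $[0,\infty)$, the signals $x_c,\dot x,r,\dot r$ are bounded, and $\int_0^\infty dt/\beta=\infty$.
\item[\textbf{O2}] Since $v\in\U$, we have $(v_i-u_i)r_i\geq0$ and
$\min\{2\beta|r_i|,\rho_i(v_i)\}\leq|u_i-v_i|\leq2\beta|r_i|$. Hence
\begin{equation}
D=\sum_{i=1}^m|u_i-v_i|\,|r_i|,\qquad\lVert u-v\rVert^2\leq2\beta D.\label{uv}
\end{equation}
\item[\textbf{O3}] If $a_i<v_i<b_i$, then $x_{ci}=-\delta_i/\beta$. Since $\psi\in\U$, it follows that
\begin{equation}
x_{ci}>\lVert\delta\rVert/\beta\implies v_i=a_i,\qquad x_{ci}<-\lVert\delta\rVert/\beta\implies v_i=b_i.\label{sign}
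\end{equation}
Moreover, $\dot v_i=(1+\dot\beta)\delta_i/\beta-\beta r_i$ when $a_i<v_i<b_i$, and $\dot v_i=0$ at almost all other times. Thus
\begin{equation}
|\dot v_i|\leq\beta|r_i|+\mu|\delta_i|/\beta.\label{dv}
\end{equation}
\item[\textbf{O4}] If $2\beta|r_i|\geq\rho_i(v_i)$, then \textbf{O2} gives $\rho_i(v_i)\beta|r_i|\leq\beta D$. Otherwise it gives $2\beta^2r_i^2\leq\beta D$. In both cases, \eqref{dv} yields
\begin{equation}
\rho_i(v_i)\,|\dot v_i|\leq\beta D+\Delta\sqrt{\beta D}+\mu\Delta\lVert\delta\rVert/\beta.\label{rhodv}
\end{equation}
\end{itemize}

To build a storage function, define for $z,\psi\in\rea^m$ and $\beta>0$
\[
\Phi(z,\psi,\beta):=\max_{\nu\in\U}\Big\{-\nu^\top z-\frac{1}{2\beta}\lVert\nu-\psi\rVert^2\Big\}.
\]
The maximizer $\nu=\sat(\psi-\beta z)$ is unique and continuous in the data. Hence $\Phi$ is $C^1$, with
\begin{equation}
\nabla_z\Phi=-\nu,\qquad\nabla_\psi\Phi=\frac{\nu-\psi}{\beta},\qquad\frac{\partial\Phi}{\partial\beta}=\frac{\lVert\nu-\psi\rVert^2}{2\beta^2}.\label{dPhi}
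\end{equation}
For $\psi\in\U$, the definition also gives
\begin{equation}
\max\Big\{-\psi^\top z,\ \sigma(z)-\frac{\Delta^2}{2\beta}\Big\}\leq\Phi(z,\psi,\beta)\leq\sigma(z).\label{bPhi}
\end{equation}

\begin{proposition}\label{pro:pass}
Let Assumption~\ref{ass1} hold, and define
\[
S_d:=S(x)+W+\frac{2\mu^2}{\beta},\qquad W:=\Phi(x_c,\psi,\beta)+\Phi(r,v,2\beta).
\]
Then, along the solutions of \eqref{sys}, \eqref{ctrl}:
\begin{itemize}
\item[(i)] $\SU(x)\leq S_d\leq S(x)+\sigma(x_c)+\sigma(e-x_c)+2\mu^2/\beta$.
\item[(ii)] $\dot S_d\leq-d(x,u)-\frac14D\leq0$.
\end{itemize}
\end{proposition}
\begin{proof}
Item (i) follows from \eqref{bPhi}, because $\sigma(e)\leq\sigma(x_c)+\sigma(r)$ and $\frac34\Delta^2\leq2\mu^2$.

For (ii), the maximizers in the two terms of $W$ are $v$ and $u$. Using \eqref{dPhi}, $\dot x_c=r$, and $\dot r=\dot e-r$, we get
\[
\dot W=-u^\top\dot e-D+\frac{(u-v)^\top\dot v}{2\beta}+\frac{\lVert\delta\rVert^2}{\beta^2}\Big(1+\frac{\lVert\delta\rVert^2}{2}+\frac{\lVert u-v\rVert^2}{4}\Big).
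\]
The last bracket is at most $\mu$. By \eqref{dv}, Young's inequality, and \eqref{uv},
\begin{align*}
\frac{(u-v)^\top\dot v}{2\beta}&\leq\frac D2+\frac{\mu\lVert u-v\rVert\lVert\delta\rVert}{2\beta^2}\\
&\leq\frac D2+\frac{\lVert u-v\rVert^2}{8\beta}+\frac{\mu^2\lVert\delta\rVert^2}{2\beta^3}\leq\frac{3D}{4}+\frac{\mu^2\lVert\delta\rVert^2}{2\beta^2}.
\end{align*}
Therefore $\dot W\leq-u^\top\dot e-\frac14D+2\mu^2\lVert\delta\rVert^2/\beta^2$. The derivative of $2\mu^2/\beta$ cancels the last term, and adding $\dot S=u^\top\dot e-d$ completes the proof.
\end{proof}

The invariance principle cannot be applied directly, because $S_d$ does not bound $\beta$. A very large gain nearly clamps $\gamma$, and the damper then has little effect on internal oscillations. The next result shows that $\beta$ grows too slowly for such oscillations to go unnoticed.

\begin{proposition}\label{pro:limit}
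Let Assumption~\ref{ass1} hold. Consider a solution of \eqref{sys}, \eqref{ctrl} for which $x$ stays in a compact subset of $\X$, and let $\Omega$ be the set of limit points of $x(t)$ as $t\to\infty$. Then:
\begin{itemize}
\item[(i)] $\Omega$ contains a stalled motion.
\item[(ii)] If all stalled motions in $\Omega$ have zero offset, then $e\to\zero$, $x_c\to\zero$, and $S$ is constant on $\Omega$.
\end{itemize}
\end{proposition}
\begin{proof}
By Proposition~\ref{pro:pass}, $S_d$ converges and
\begin{equation}
\int_0^\infty(d+D)\,dt<\infty.\label{finite}
\end{equation}
We also have
\begin{equation}
\delta/\beta\to\zero.\label{delta}
\end{equation}
This is clear if $\beta\to\infty$. If $\beta$ is bounded, then $\delta$ is square integrable and, by \eqref{dv}, Lipschitz in time, so Barbalat's lemma \cite[Lemma 8.2]{KHA} applies.

\emph{Step 1: long intervals on which $\beta D$ is small.} Take any sequence $s_k\to\infty$, and put
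\[
\eta_k:=\frac1k+\int_{s_k}^\infty D\,dt\to0,\qquad T_k:=\eta_k^{-1/3}\to\infty.
\]
By \textbf{O1}, there is a least integer $N_k$ such that the interval $I_k:=[s_k,s_k+N_kT_k]$ satisfies $\int_{I_k}dt/\beta\geq1$. Since $\beta\geq1$,
\begin{equation}
\int_{I_k}\frac{dt}{\beta}\leq1+T_k.\label{slow}
\end{equation}
Split $I_k$ into $N_k$ intervals of length $T_k$. As $\int_{I_k}D\leq\eta_k\int_{I_k}1/\beta$, one of them, say $J_k$, satisfies
\[
\int_{J_k}D\,dt\leq\eta_k\int_{J_k}\frac{dt}{\beta}\leq\frac{\eta_kT_k}{\min_{J_k}\beta}.
\]
The bounds $\dot\beta\leq\Delta^2$ and $\beta\geq1$ give $\max_{J_k}\beta\leq(1+\Delta^2T_k)\min_{J_k}\beta$. Consequently,
\begin{equation}
\int_{J_k}\beta D\,dt\leq\eta_kT_k(1+\Delta^2T_k)\to0.\label{quiet}
\end{equation}

\emph{Step 2: a limit with constant input.} Let $t_k$ be the midpoint of $J_k$. By \textbf{O1} and the Arzel\`a--Ascoli theorem, we may pass to a subsequence along which $x(t_k+\cdot)\to\bar x$ and $x_c(t_k+\cdot)\to\bar x_c$ locally uniformly on $\rea$, and $v(t_k)\to\bar u\in\U$. The curve $\bar x$ lies in $\Omega$.

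The function $h_i(s):=\int_{a_i}^s\rho_i$ is continuous and strictly increasing on $[a_i,b_i]$. Fix $T>0$. By \eqref{rhodv}, \eqref{delta}, and \eqref{quiet}, the total variation of $h_i(v_i)$ on $[t_k-T,t_k+T]$ tends to zero. Hence $v(t_k+\cdot)\to\bar u$ locally uniformly. Then \eqref{uv} and \eqref{quiet} give
\begin{equation}
u(t_k+\cdot)\to\bar u\quad\text{in }L^2(-T,T)\text{ for every }T.\label{ulim}
\end{equation}
Passing to the limit in the integral form of \eqref{sys}, we find that $\bar x$ is a solution with the constant input $\bar u$. Since $d$ is $C^1$, \eqref{finite} and \eqref{ulim} also give $d(\bar x,\bar u)\equiv0$.

\emph{Step 3: a limit with constant error.} The filter equation gives $\dot{\bar x}_c=\bar r:=\gamma(\bar x)-\gamma_*-\bar x_c$. By \eqref{sign} and \eqref{delta}, for every $t$,
\begin{equation}
\bar x_{ci}(t)>0\implies\bar u_i=a_i,\qquad\bar x_{ci}(t)<0\implies\bar u_i=b_i.\label{signlim}
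\end{equation}
We claim that each $\bar x_{ci}$ is monotone. If $a_i<\bar u_i<b_i$, it vanishes by \eqref{signlim}. Let $\bar u_i=a_i$, and suppose that $\bar r_i<0$ on a compact interval of positive length. On the translate of that interval by $t_k$, for large $k$, we have $u_i\geq\min\{b_i,v_i-2r_i\}$ because $\beta\geq1$. The right-hand side converges uniformly to $\min\{b_i,a_i-2\bar r_i\}>a_i$, which contradicts \eqref{ulim}. Hence $\bar r_i\geq0$. Symmetrically, $\bar r_i\leq0$ if $\bar u_i=b_i$. This proves the claim.

Being bounded, $\bar x_c(t)$ has a limit $\bar e$ as $t\to+\infty$, and Barbalat's lemma gives $\bar r(t)\to\zero$. Thus $\gamma(\bar x(t))-\gamma_*\to\bar e$, and \eqref{signlim} implies \eqref{stall}. The positive limit set of $\bar x$ is a nonempty compact subset of $\Omega$ that is invariant under the input $\bar u$. Every solution in it is a stalled motion with offset $\bar e$. This proves (i).

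\emph{Step 4: proof of (ii).} Suppose that $x_c\not\to\zero$. The two signs being symmetric, we may choose $i$, $\varepsilon>0$, and the sequence in Step~1 so that $x_{ci}(s_k)\geq2\varepsilon$. Let $k$ be large. At each $t\geq s_k$ with $x_{ci}(t)\geq\varepsilon$, we have $v_i=a_i$ by \eqref{sign} and \eqref{delta}. If also $r_i<0$, then $u_i-v_i=\min\{2\beta|r_i|,b_i-a_i\}$. At all such $t$, whatever the sign of $r_i$, \eqref{uv} therefore gives
\[
-\dot x_{ci}=-r_i\leq\sqrt{D/\beta}+D/(b_i-a_i).
\]
By the Cauchy--Schwarz inequality and \eqref{slow}, the integral of the right-hand side over $I_k$ is at most $\sqrt{\eta_k(1+T_k)}+\eta_k/(b_i-a_i)$, which tends to zero. So, for large $k$, $x_{ci}$ cannot descend to $\varepsilon$ within $I_k$. Steps 2 and 3 then produce a stalled motion in $\Omega$ with $\bar e_i\geq\varepsilon$, contrary to the hypothesis.

Hence $x_c\to\zero$. Barbalat's lemma gives $r\to\zero$, so $e\to\zero$, and $W\to0$ by \eqref{bPhi}. Since $S_d$ and $1/\beta$ converge, so does $S(x(t))$.
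\end{proof}

For convergence of the full state, we replace \eqref{hess} by the following requirement.

\begin{assumption}\label{ass2}
The function $\SU$ has a strict local minimum at $x_*$.
\end{assumption}

\begin{proposition}[Main result]\label{pro:main}
Let Assumption~\ref{ass1} hold, and consider the closed loop \eqref{sys}, \eqref{ctrl} on $\X\times\rea^m\times\U\times[1,\infty)$. Then $u(t)\in\U$ at all times, and:
\begin{itemize}
\item[(i)] Let $\SU$ be proper. Every solution exists on $[0,\infty)$, with $x$, $x_c$, and $\psi$ bounded. Moreover, $\gamma(x(t))\to\gamma_*$ for all initial conditions if and only if every stalled motion has zero offset.
\item[(ii)] Let $\SU$ be proper and let Assumption~\ref{ass2} hold. Then
\begin{equation}
\big(x(t),x_c(t),\psi(t)\big)\to(x_*,\zero,u_*)\label{conv}
\end{equation}
for all initial conditions if and only if the only stalled motion is the trivial one.
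\item[(iii)] Let Assumption~\ref{ass2} hold, and suppose that some neighborhood of $x_*$ contains no nontrivial stalled motion. For every $\varepsilon>0$, there is $\varepsilon'>0$ such that
\[
\lVert\tilde x(0)\rVert+\lVert x_c(0)\rVert+1/\beta(0)<\varepsilon'
\]
implies \eqref{conv} and $\lVert\tilde x(t)\rVert<\varepsilon$ for all $t\geq0$, whatever $\psi(0)\in\U$.
\end{itemize}
\end{proposition}
\begin{proof}
We begin with (i). Proposition~\ref{pro:pass} confines $x$ to the compact set $\{\SU\leq S_d(0)\}$. Existence and boundedness follow from \textbf{O1}, and sufficiency from Proposition~\ref{pro:limit}(ii). For necessity, \eqref{stall} implies $\sat(\bar u-\beta\bar e)=\bar u$. Hence any stalled motion, together with $x_c\equiv\bar e$, $\psi\equiv\bar u$, and a constant $\beta$, is a closed-loop solution.

This also gives necessity in (ii). Indeed, if all solutions satisfy \eqref{conv}, then each stalled motion tends to $x_*$. As $\SU$ is constant along it, Assumption~\ref{ass2} forces $\bar x(t)=x_*$ for large $t$, and thus for all $t$ by uniqueness of solutions.

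For sufficiency in (ii), Proposition~\ref{pro:limit} shows that $x_*\in\Omega$, that $x_c\to\zero$, and that $\SU$ is constant on $\Omega$. By Assumption~\ref{ass2}, $x_*$ is an isolated point of $\Omega$. Since $\Omega$ is connected, $x\to x_*$. To treat $\psi$, put $\zeta:=\psi-u_*-g_*^+\tilde x/\beta$ and use the time $\tau:=\int_0^tds/\beta$, which ranges over $[0,\infty)$. From \eqref{avg} and the boundedness of $\dot\beta$,
\[
\frac{d\zeta}{d\tau}=-\zeta+(v-u)+o(1).
\]
By \eqref{uv} and \eqref{finite}, $\int\lVert v-u\rVert^2d\tau\leq2\int D\,dt<\infty$. Hence $\zeta\to\zero$ and $\psi\to u_*$. Note that this argument applies to any solution with $x\to x_*$.

For (iii), choose a closed ball $\mathcal B\subset\X$ about $x_*$, of radius less than $\varepsilon$, that contains no nontrivial stalled motion and on which $x_*$ is the only minimizer of $\SU$. If $\varepsilon'$ is small, Proposition~\ref{pro:pass}(i) gives $S_d(0)<\min_{\partial\mathcal B}\SU$. Then $x$ never leaves $\mathcal B$, and the preceding paragraph applies.
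\end{proof}

\begin{remark}
An unknown constant input disturbance $w$ is already covered. Replacing $f$ by $f+gw$ and $S$ by $S-w^\top\gamma$ preserves Assumption~\ref{ass1}. The other hypotheses then refer to the new data, while \eqref{ctrl} is unchanged.
\end{remark}

We now compare the hypotheses with those of other designs.

\begin{proposition}\label{pro:nec}
Let Assumption~\ref{ass1} hold.
\begin{itemize}
\item[(i)] If \eqref{hess} holds and $u_*\in\inte\U$, then Assumption~\ref{ass2} holds.
\item[(ii)] Let $W_c:\rea^m\times\rea^l\to\rea$ be a $C^1$ function with $-\nabla_eW_c(e,\xi)\in\U$ everywhere. If $S(x)+W_c(e,\xi)$ has a strict local minimum at some $(x_*,\xi_*)$, then Assumption~\ref{ass2} holds. If it is proper, then so is $\SU$.
\item[(iii)] Let $u_*\in\inte\U$. Suppose that a locally Lipschitz controller $\dot\xi=f_c(\xi,e)$, $u=h_c(\xi,e)$, with $\xi\in\rea^l$, makes $(x_*,\xi_*)$ asymptotically stable. Suppose also that it has integral action, meaning that for each $\bar u$ near $u_*$ there is $\xi_{\bar u}$ with
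\[
f_c(\xi_{\bar u},\zero)=\zero,\qquad h_c(\xi_{\bar u},\zero)=\bar u,
\]
where $\xi_{\bar u}$ is continuous at $u_*$ and $\xi_{u_*}=\xi_*$. Then some neighborhood of $x_*$ contains no nontrivial stalled motion.
\end{itemize}
\end{proposition}
\begin{proof}
For (i), \eqref{hess} implies that $S-u_*^\top e+\frac{k_0}{2}\lVert e\rVert^2$ has a strict local minimum at $x_*$. By \eqref{ball}, $\SU$ dominates this function near $x_*$, with equality at $x_*$.

For (ii), fix $\xi_*$. Integration along a segment gives $W_c(e,\xi_*)-W_c(\zero,\xi_*)\leq\sigma(e)$. Hence $\SU(x)\geq S(x)+W_c(e,\xi_*)-W_c(\zero,\xi_*)$, with equality at $x_*$, and both claims follow.

For (iii), by Remark~\ref{rem:near}, a stalled motion close to $x_*$ has zero offset and $\bar u$ close to $u_*$. So $(\bar x(t),\xi_{\bar u})$ is a closed-loop solution that stays close to $(x_*,\xi_*)$ for all $t\in\rea$. An asymptotically stable equilibrium attracts a small neighborhood uniformly, so this solution is the equilibrium.
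\end{proof}

\begin{remark}
Item (ii) covers the Lyapunov function associated with \eqref{old}, whenever that law takes its values in $\U$. The converse of (i) is false; see Section~\ref{ex:cubic}. The detectability condition in \cite[Proposition 3]{BCS} asks that $y=\zero$ and $d=0$, under the input $u_*+K_c\xi$, force $x=x_*$. Read as a property of the plant, it excludes nontrivial stalled motions near $x_*$, by Remark~\ref{rem:near}. If it is imposed only along closed-loop solutions with \eqref{old}, we do not claim that it excludes them. However, by (iii), a plant with such motions arbitrarily close to $x_*$ cannot be stabilized by any controller with integral action.
\end{remark}

\section{On the role of the adaptive gain}\label{sec:4}

Proposition~\ref{pro:main} holds whether or not $\beta$ is bounded. We now show that $\beta$ settles when the target is nondegenerate. Let $A$ be the Jacobian matrix of $f+gu_*$ at $x_*$, and let $B:=g_*$.

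\begin{assumption}\label{ass3}
Condition \eqref{hess} holds, $u_*\in\inte\U$, $(A,B)$ is stabilizable, and $(C,A)$ is detectable.
\end{assumption}
The first two requirements are present in \cite{BCS}. The last two are necessary for exponential stabilization by any $C^1$ feedback from $e$.

\begin{proposition}\label{pro:gain}
Let Assumptions~\ref{ass1} and~\ref{ass3} hold. Then:
\begin{itemize}
\item[(i)] The hypotheses of Proposition~\ref{pro:main}(iii) are satisfied.
\item[(ii)] Along every closed-loop solution with $x\to x_*$, the gain $\beta$ has a finite limit and $u\to u_*$.
\item[(iii)] There is $\beta_\circ$ such that each equilibrium $(x_*,\zero,u_*,\bar\beta)$ with $\bar\beta\geq\beta_\circ$ is Lyapunov stable. Every solution with $x\to x_*$ and $\beta(0)\geq\beta_\circ$ converges exponentially to one of these equilibria, with constants that may depend on the solution.
\end{itemize}
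\end{proposition}
\begin{proof}
Put $E:=[A\ \ B]$ and $F:=[-P\ \ C^\top]$. Both factors of $d$ vanish at $(x_*,u_*)$, where their Jacobians are $F$ and $E$. Since $d\geq0$,
\begin{equation}
E^\top F+F^\top E\geq0.\label{lmi}
\end{equation}
We first show that
\[
\Sigma:=\begin{bmatrix}A&B\\C&\zero\end{bmatrix}
\]
is nonsingular. Let $\Sigma z=\zero$ with $z=(\xi,\nu)$. The quadratic form \eqref{lmi} vanishes at $z$, so $z$ is in its kernel and $E^\top Fz=\zero$. By stabilizability, $E$ has full row rank, whence $P\xi=C^\top\nu$. Then $\xi^\top(P+k_0C^\top C)\xi=0$. Thus $\xi=\zero$, and $B\nu=\zero$ gives $\nu=\zero$.

By the Hautus test, it follows that the pair
\[
\mathcal C:=[C\ \ \zero],\qquad\mathcal A:=\begin{bmatrix}A&B\\\zero&\zero\end{bmatrix}
\]
is detectable. Choose $L$ and $X>0$ with $X(\mathcal A-L\mathcal C)+(\mathcal A-L\mathcal C)^\top X=-2I$. For any locally Lipschitz curve $z$, the function $Q:=z^\top Xz$ satisfies
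\begin{equation}
\dot Q=-2\lVert z\rVert^2+2z^\top X(\dot z-\mathcal Az+L\mathcal Cz).\label{dQ}
\end{equation}

For (i), Assumption~\ref{ass2} holds by Proposition~\ref{pro:nec}(i). Take a stalled motion close to $x_*$ and set $z:=(\bar x-x_*,\bar u-u_*)$. By Remark~\ref{rem:near}, $z$ is uniformly small and $\bar e=\zero$, so both $\dot z-\mathcal Az$ and $\mathcal Cz$ are $o(\lVert z\rVert)$. Then $\dot Q\leq-\lVert z\rVert^2$ on $\rea$. As $Q$ is bounded in backward time, $z\equiv\zero$.

For (ii), we know that $e,x_c,r\to\zero$, that $\psi\to u_*$, and that \eqref{finite} holds. Fix $\theta\in(0,\frac12]$ with $8\theta\lVert X\rVert\lVert B\rVert\leq1$. Let $\hat v$ be the projection of $v$ onto the smaller box $u_*+(1-\theta)(\U-u_*)$, and put $z:=(\tilde x,\hat v-u_*)$. Then $z$ is bounded, and
\begin{equation}
\lVert v-\hat v\rVert\leq2\theta\lVert z\rVert,\qquad\lVert v-u_*\rVert\leq2\lVert z\rVert.\label{hatv}
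\end{equation}
Below, $c$ denotes constants independent of $t$, and $o(1)$ refers to $t\to\infty$. Set $\rho_*:=\min_i\rho_i(u_{*i})>0$ and
\[
\Lambda:=\beta D+\sqrt{\beta D}+\lVert\delta\rVert/\beta.
\]
Almost everywhere, either $\dot{\hat v}_i=0$, or $\dot{\hat v}_i=\dot v_i$ and $\rho_i(v_i)\geq\theta\rho_*$. So \eqref{rhodv} and \eqref{uv} give $\lVert\dot{\hat v}\rVert+\lVert u-v\rVert\leq c\Lambda$. Furthermore,
\[
\dot x=A\tilde x+B(u-u_*)+o(1)\big(\lVert\tilde x\rVert+\lVert u-u_*\rVert\big).
\]
Combining these facts with \eqref{hatv}, we obtain
\begin{equation}
\lVert\dot z-\mathcal Az\rVert\leq\big(2\theta\lVert B\rVert+o(1)\big)\lVert z\rVert+c\Lambda.\label{res1}
\end{equation}

Next we bound $e=x_c+r$. If $a_i<v_i<b_i$, then $|x_{ci}|=|\delta_i|/\beta$. Otherwise $|v_i-u_{*i}|\geq\rho_*$, and $x_c\to\zero$ gives $|x_{ci}|\leq o(1)|v_i-u_{*i}|$. In the same way, either $|r_i|=|u_i-v_i|/(2\beta)$ or $|r_i|\leq o(1)|u_i-u_{*i}|$. Since $\mathcal Cz=e+o(1)\lVert\tilde x\rVert$,
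\begin{equation}
\lVert\mathcal Cz\rVert\leq o(1)\lVert z\rVert+c\Lambda.\label{res2}
\end{equation}
Insert \eqref{res1} and \eqref{res2} into \eqref{dQ}. By Young's inequality and the boundedness of $z$, for large $t$,
\[
\dot Q\leq-\big(\tfrac32-o(1)\big)\lVert z\rVert^2+c\lVert z\rVert\Lambda\leq-\lVert z\rVert^2+c\Big(\beta D+\frac{\lVert\delta\rVert^2}{\beta^2}\Big).
\]
Because $\dot\beta=\lVert\delta\rVert^2\geq0$, this implies
\[
\frac{d}{dt}\frac{Q}{\beta}\leq-\frac{\lVert z\rVert^2}{\beta}+c\Big(D+\frac{\dot\beta}{\beta^3}\Big).
\]
The last bracket is integrable, so $\int_0^\infty\lVert z\rVert^2/\beta\,dt<\infty$. On the other hand, \eqref{ctrl} and \eqref{hatv} give
\[
\frac{d}{dt}\big(\ln\beta+\lVert\psi-u_*\rVert^2\big)=\frac{\lVert v-u_*\rVert^2-\lVert\psi-u_*\rVert^2}{\beta}\leq\frac{4\lVert z\rVert^2}{\beta}.
\]
Hence $\beta$ is bounded. It then follows from \eqref{ctrl} that $v\to u_*$ and $u\to u_*$.

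For (iii), both saturations are inactive near the equilibrium. Freeze $\beta$, and let $A_\beta$ be the linearization of the $(x,x_c,\psi)$ dynamics. We show that $A_\beta$ is Hurwitz for large $\beta$. Let $(\xi,\chi,\phi)$ be an eigenvector whose eigenvalue satisfies $\re\lambda\geq0$. Then
\[
\lambda\xi=A\xi+B\nu,\qquad C\xi=(1+\lambda)\chi,\qquad\lambda\phi=-\chi,\qquad\nu:=\phi-\beta(1+2\lambda)\chi.
\]
If $\lambda=0$, the nonsingularity of $\Sigma$ makes the eigenvector vanish. So $\lambda\neq0$ and $\nu=-\Theta C\xi$, where
\[
\Theta:=\frac{\lambda^{-1}+\beta+2\beta\lambda}{1+\lambda}=\beta+\frac{\beta\lambda}{1+\lambda}+\frac{1}{\lambda(1+\lambda)}.
\]
Detectability gives $C\xi\neq\zero$. Evaluating the Hermitian form \eqref{lmi} at $(\xi,\nu)$ and using $P\geq-k_0C^\top C$, we get
\[
k_0\re\lambda\geq\re(\bar\lambda\Theta)\geq\beta\re\lambda+\frac{\beta|\lambda|^2}{|1+\lambda|^2}-1.
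\]
For $\beta>\max\{k_0,1\}$, this yields $|\lambda|\leq1/(\sqrt\beta-1)$. Also $|\Theta|\geq\beta/|1+\lambda|$, since the numerator of $\Theta$ has real part at least $\beta$. Finally,
\[
\begin{bmatrix}A-\lambda I&B\\C&\Theta^{-1}I\end{bmatrix}\begin{bmatrix}\xi\\\nu\end{bmatrix}=\zero.
\]
This matrix is within $O(\beta^{-1/2})$ of $\Sigma$, which is a contradiction for all $\beta\geq\beta_\circ$ if $\beta_\circ$ is large.

We finish with the classical Lyapunov--Malkin argument. Fix $\bar\beta\geq\beta_\circ$ and put $\zeta:=(\tilde x,x_c,\psi-u_*)$. Near $(\zeta,\beta)=(\zero,\bar\beta)$, the difference $\dot\zeta-A_{\bar\beta}\zeta$ is bounded by an arbitrarily small multiple of $\lVert\zeta\rVert$, and $\dot\beta=\beta^2\lVert x_c\rVert^2$. A quadratic Lyapunov function for $A_{\bar\beta}$ then provides $c,\omega>0$ such that
\[
\lVert\zeta(t)\rVert\leq c\exp(-\omega(t-t_0))\lVert\zeta(t_0)\rVert,\qquad0\leq\beta(t)-\beta(t_0)\leq c\lVert\zeta(t_0)\rVert^2,
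\]
as long as the solution stays in a fixed small neighborhood. These bounds keep nearby solutions in that neighborhood, which proves stability. By (ii), they apply for all large $t_0$ to any solution with $x\to x_*$ and $\beta(0)\geq\beta_\circ$, with $\bar\beta:=\lim\beta$. This proves exponential convergence.
\end{proof}

\section{Particular cases}\label{sec:5}

Stalled motions are a property of the plant and the actuator limits alone. We give two settings in which they are easy to rule out.

\subsection{Mechanical systems}

Consider the port-Hamiltonian system
\begin{equation}
\dot q=\nabla_pH,\qquad\dot p=-\nabla_qH-\mathcal D(q,p)\dot q+Gu,\qquad H=\tfrac12p^\top M^{-1}(q)p+V(q),\label{mec}
\end{equation}
where $q,p\in\rea^{n_q}$, the inertia $M>0$ and the potential $V$ are $C^2$, the symmetric matrix $\mathcal D\geq0$ is $C^1$, and $G$ is constant with rank $m$. Assumption~\ref{ass1} holds with $S=H$, $\gamma=G^\top q$, and $d=\dot q^\top\mathcal D\dot q$. Let $\mathcal F:=\{q\mid G^\top q=\gamma_*\}$.

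\begin{proposition}\label{pro:mec}
Suppose that the restriction of $V$ to $\mathcal F$ is proper, and let $q_*$ minimize it. Suppose also that there are a constant matrix $N$ with $G^\top N=I_m$ and a number $\varrho>0$ such that, for every $q$, the box $\U$ contains the ball of radius $\varrho$ about $N^\top\nabla V(q)$. Then, along every solution of \eqref{mec}, \eqref{ctrl}:
\begin{itemize}
\item[(i)] If $M(q+Ns)=M(q)$ for all $q$ and $s$, then $G^\top q\to\gamma_*$.
\item[(ii)] If every stalled motion is an equilibrium and $q_*$ is the only critical point of $V$ on $\mathcal F$, then $(q,p)\to(q_*,\zero)$.
\end{itemize}
\end{proposition}
\begin{proof}
By the multiplier rule, $(\nabla V)_*=Gu_*$ with $u_*=N^\top(\nabla V)_*\in\inte\U$, so $x_*=(q_*,\zero)$ is an admissible target. For any $q$, we have $q-Ne\in\mathcal F$. Integrating $\nabla V$ from $q-Ne$ to $q$ and using \eqref{ball}, we obtain
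\begin{equation}
\SU(q,p)\geq\tfrac12p^\top M^{-1}(q)p+V(q-Ne)+\varrho\lVert e\rVert.\label{coer}
\end{equation}
On a sublevel set of $\SU$, this bounds $e$ and $q-Ne$, hence $q$, and then $p$. So $\SU$ is proper.

In case (i), $N^\top\nabla_qH=N^\top\nabla V$. Along a stalled motion $\mathcal D\dot q=\zero$, so $N^\top\dot p=\bar u-N^\top\nabla V$. Since $p$ is bounded, $\bar u$ is the time average of $N^\top\nabla V$ and lies in $\inte\U$. Thus $\bar e=\zero$, and Proposition~\ref{pro:main}(i) applies.

In case (ii), $q_*$ is the unique minimizer on $\mathcal F$, and \eqref{coer} gives Assumption~\ref{ass2}. A stalled equilibrium has $p=\zero$ and $\nabla V=G\bar u$. Hence $\bar u=N^\top\nabla V\in\inte\U$ and $\bar e=\zero$. Its position is then a critical point of $V$ on $\mathcal F$, so it equals $q_*$. Proposition~\ref{pro:main}(ii) applies.
\end{proof}

\begin{remark}
For a fully actuated system, take $G=N=I$. Then (ii) applies as soon as the values of $\nabla V$ lie in a compact subset of $\inte\U$, without friction and without uniform bounds on $M$. The global result in \cite[Proposition 5]{BCS} cancels $\nabla V(q)$ exactly, whereas \eqref{ctrl} does not use $V$.
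\end{remark}

\subsection{Systems with convex energy}

Recall that no controller can succeed if $u_*\notin\U$. In the following case, an arbitrarily small margin around $u_*$ is enough for global convergence.

\begin{proposition}\label{pro:convex}
Let Assumption~\ref{ass1} hold with $\X=\rea^n$, $S$ convex, and $\gamma$ affine. Suppose that $(\nabla S)_*=C^\top u_*$ with $u_*\in\inte\U$, that $x_*$ is the only minimizer of $S$ on $\{e=\zero\}$, and that $\nabla S=C^\top\bar u$ along every stalled motion. Then \eqref{conv} holds for all initial conditions.
\end{proposition}
\begin{proof}
Convexity gives $S\geq S_*+u_*^\top e$. By \eqref{ball}, $\SU\geq S_*+\varrho\lVert e\rVert$ for some $\varrho>0$. Thus $x_*$ is the unique minimizer of the convex function $\SU$, which is therefore proper. If $\bar x$ is a point of a stalled motion, then for all $x$,
\[
\SU(x)\geq S(x)-\bar u^\top e\geq S(\bar x)-\bar u^\top\bar e=\SU(\bar x).
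\]
Hence $\bar x=x_*$, and Proposition~\ref{pro:main}(ii) applies.
\end{proof}

\section{Examples}\label{sec:6}

All three plants below are regulated by the same equations \eqref{ctrl}.

\subsection{Two masses with a cubic spring}\label{ex:cubic}

Take \eqref{mec} with $M=I_2$, $\mathcal D=\zero$, $G=(0,1)^\top$, and
\[
V(q)=\cos q_2+\tfrac14(q_1-q_2)^4.
\]
Let $\U=[-b,b]$ with $b>1$, and let $q_*=(\gamma_*,\gamma_*)$ for any $\gamma_*$. Since $\partial^2V/\partial q_1^2$ vanishes at $q_*$, condition \eqref{hess} fails, and \cite[Proposition 3]{BCS} does not apply for any gains.

With $N=(1,1)^\top$, we have $N^\top\nabla V=-\sin q_2$. Along a stalled motion, $q_2$ is constant and $\bar u=-\sin q_2-(q_1-q_2)^3$, so $q_1$ is constant too. On $\mathcal F$, the potential is proper and its only critical point is $q_*$. By Proposition~\ref{pro:mec}(ii), $(q,p)\to(q_*,\zero)$ from every initial condition.

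\subsection{Nonlinear RLC circuit}

Consider the circuit of \cite[Section 6.2]{BCS}, now with an arbitrary smooth nondecreasing load characteristic $\varphi$ and an unknown constant bias $w$ in the source:
\[
L_1\dot x_1=u+w-x_3,\qquad L_2\dot x_2=x_3-Rx_2,\qquad C_0\dot x_3=x_1-x_2-\varphi(x_3).
\]
The constants $L_1,L_2,C_0,R$ are positive, and only the voltage $\gamma=x_3$ is measured. In the global coordinates $\xi:=(x_3,\ x_3-Rx_2,\ x_1-x_2-\varphi(x_3))$, the storage function of \cite{BCS}, rescaled and shifted, is
\[
S=\frac12(\xi_1-w)^2+\frac{L_1}{2L_2}\xi_2^2+\frac{L_1}{2C_0}\xi_3^2,\qquad\text{with}\quad d=L_1\big(R\dot x_2^2+\varphi'(x_3)\dot x_3^2\big).
\]
A stalled motion has $\dot x_2=\dot x_3=0$. Hence $\xi_2=\xi_3=0$, $x_1$ is constant, and $\bar u=\xi_1-w$. By Proposition~\ref{pro:convex}, convergence is global whenever $\gamma_*-w\in\inte\U$. The open-loop linearization is Hurwitz, as follows from the invariance principle applied to its stored energy. So Assumption~\ref{ass3} holds as well, and $\beta$ is bounded.

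\subsection{Frictionless arm with flexible joints}

Let $q=(q_\ell,q_a)\in\rea^m\times\rea^m$ collect the link and motor angles, and let only $\gamma=q_a$ be measured. Take $\mathcal D=\zero$ and
\[
M=\begin{bmatrix}M_\ell(q_\ell)&\zero\\\zero&J\end{bmatrix},\quad G=\begin{bmatrix}\zero\\I_m\end{bmatrix},\quad V=V_g(q_\ell)+\tfrac12(q_a-q_\ell)^\top K_s(q_a-q_\ell),
\]
with constant $J,K_s>0$. Assume that $K_s+\nabla^2V_g>0$ everywhere and that the gravity torques $\nabla V_g$ lie in a compact subset of $\inte\U$.

For $N=[I_m\ \ I_m]^\top$, we get $N^\top\nabla V=\nabla V_g$. On $\mathcal F$, the potential is proper and strictly convex. Along a stalled motion, the motor equation reduces to $K_s(q_a-q_\ell)=\bar u$, so the motion is an equilibrium. By Proposition~\ref{pro:mec}(ii), from every initial condition the arm converges to rest with $q_a=\gamma_*$ and $q_\ell$ at the unique solution of $\nabla V_g(q_\ell)=K_s(\gamma_*-q_\ell)$.

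Condition \eqref{hess} follows from a Schur complement. Since $K_s$ is invertible, the linearization is controllable, and it is observable from $q_a$. By Proposition~\ref{pro:gain}, the gain is always bounded, and convergence is exponential if $\beta(0)$ is large.

\section{Concluding remarks and future work}\label{sec:7}

A single saturated controller with integral action preserves the dissipation inequality of every plant that satisfies Assumption~\ref{ass1}. When $\SU$ is proper and has a strict local minimum at the target, nontrivial stalled motions are its only obstruction to global regulation.

Three questions remain open. We have bounded the gain only under Assumption~\ref{ass3}. For small initial gains we have proved convergence, but not Lyapunov stability. Finally, persistent measurement noise may cause $\beta$ to drift, and it would be useful to prevent this without losing the passivity of the controller.

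\end{document}
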